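# Layer-Wise Natural Gradient Descent Cannot Collapse a Deep Linear Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise natural gradient descent (LNGD) preconditions each layer with a Fisher information matrix computed from the forward pass alone. In this paper, we ask how degenerate training can make this matrix, and we answer the question for undamped LNGD on deep linear networks. For equal widths $d$, the LNGD flow conserves the log-determinant of the Gram matrix of each hidden layer minus the squared norm of the next layer. Apart from signs, these are the only restrictions on which networks it can reach. It follows that, from an orthogonal initialization and while the first layer is bounded, the logarithms of the singular values of any product of $n$ consecutive hidden layers lie in a Euclidean ball of radius $\sqrt d\log n+O(1)$. Signals can therefore vanish or explode at most like $L^{\pm\sqrt d}$ in the depth $L$. For $d\ge2$, every point of the limiting ball is attained by some loss. For arbitrary widths, we prove that the flow never loses rank. Without a bottleneck, it solves least squares from every full-rank initialization at a rate independent of depth, data and initialization. Finally, at fixed width and from an orthogonal initialization, the discrete algorithm fits every target in a number of steps polynomial in the depth.

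## 1 Introduction

Natural gradient descent [1] and its Kronecker-factored approximation KFAC [2] invert matrices that depend on the network being trained. These matrices become singular when a layer loses rank, and nothing in the definition of the methods prevents this. Implementations add damping. Convergence proofs usually keep the weights near their initial values, either through large width [3] or through a condition on the initialization [4]. For deep linear networks, Bernacchia, Lengyel and Hennequin [5] solved the natural gradient dynamics exactly. The end-to-end matrix moves along a straight line, and this line may cross the singular matrices.

Liu, Li, Gao and Wang [6] proposed LNGD, which attaches a Gaussian predictive distribution to the output of every layer. Each block of the Fisher information matrix is then available without back-propagation. Closely related preconditioners are the relative Fisher metric of Sun and Nielsen [7] and the FOOF method of Benzing [8], and our results also apply to undamped FOOF. In [6], dropping the backward pass is a way to save computation, and convergence is analyzed for a wide two-layer network near its initialization.

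Much more is known for the Euclidean gradient flow on linear networks. It conserves the imbalances $W_{l+1}^\top W_{l+1}-W_lW_l^\top$ [9, 10], and Marcotte, Gribonval and Peyré [11] introduced a Lie-algebraic method for deciding whether such a list of laws is complete. Bah et al. [12] proved that almost every trajectory converges to a minimizer among matrices of some fixed rank. Exponential rates have been obtained in terms of the initial imbalances [13, 14] and, for two layers, in terms of conserved spectral margins [15]. Iteration bounds polynomial in the depth are known for restricted targets [16], for wide hidden layers [17], and for a last layer initialized at zero [18]. On the other hand, Shamir [19] showed that gradient descent can need exponentially many steps in the depth, already for scalar layers initialized near the identity. Orthogonal weights give perfect signal propagation at initialization [20], but training can destroy it.

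In this paper, we ask which networks LNGD can produce, and how close to singular its own Fisher information matrix can become. We find that omitting the backward factor protects the network from collapse. Our contributions are as follows.

- We find $L-1$ conservation laws of LNGD and prove that, together with the signs of the determinants, they describe the reachable set exactly at every depth.
- We determine the possible singular values of the hidden Jacobians on the logarithmic scale. They fill a ball of radius $\sqrt d\log L$.
- We prove that the flow never loses rank, for arbitrary widths. Without a bottleneck, it converges from every full-rank initialization, with no condition on imbalance, margin or scale.
- We prove that the discrete algorithm converges for every target in $O(L^{1+2\sqrt d}\log(1/\varepsilon))$ steps from any orthogonal initialization, with no extra width.

Section 2 introduces the setting. Section 3 states the main results. Section 4 compares LNGD with gradient flow, KFAC and damped LNGD on one example, and Section 5 concludes. The appendices contain the proofs.

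## 2 Notations and Preliminaries

For a matrix $A$, we write $\|A\|_F$ and $\|A\|_2$ for its Frobenius and spectral norms, $A^\dagger$ for its pseudoinverse, and $\sigma(A)$ for its vector of singular values in decreasing order. Logarithms of vectors are taken entrywise, and $\mathbf 1$ is the vector of ones.

Consider the network $a_l=W_la_{l-1}$ with $L\ge2$ layers $W_l\in\mathbb R^{d_l\times d_{l-1}}$ and parameters $\theta=(W_1,\dots,W_L)$. The input satisfies $\Sigma_0=\mathbb E[a_0a_0^\top]\succ0$. With empty products equal to $I$, let

$$W_{k:j}=W_k\cdots W_j,\quad P_l=W_{l:1},\quad B_l=W_{L:l+1},\quad W=P_L,\quad \Sigma_l=P_l\Sigma_0P_l^\top .$$

The loss is $h(\theta)=f(W)$ with $f$ smooth, so that $\nabla_{W_l}h=B_l^\top\nabla f(W)P_{l-1}^\top$. The *square loss with target* $Y$ is $f(W)=\frac12\mathbb E\|(W-Y)a_0\|_2^2$. Every least-squares problem has this form up to an additive constant.

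LNGD approximates the $l$th block of the Fisher information matrix by $\Phi_l\otimes\Psi_l$, where

$$\Phi_l=\mathbb E\big[\|g_l\|_2^2\,a_{l-1}a_{l-1}^\top\big],\qquad \Psi_l=\frac{\mathbb E[\|a_{l-1}\|_2^2\operatorname{diag}(g_lg_l^\top)]}{\mathbb E[\|a_{l-1}\|_2^2\|g_l\|_2^2]},$$

and $g_l$ is the negative score of the Gaussian model of layer $l$ [6, Eqs. (4) and (5)]. For a linear layer, $g_l$ is standard Gaussian and independent of $a_{l-1}$. Hence $\Phi_l\otimes\Psi_l=\Sigma_{l-1}\otimes I$, and the update direction is

$$\Delta_l=-\nabla_{W_l}h\;\Sigma_{l-1}^\dagger. \tag{1}$$

The adaptive layer-wise rate [6, Eq. (12)], evaluated with this matrix and without its safeguard parameter, equals one. We study the *LNGD iteration* $W_l\leftarrow W_l+\alpha\Delta_l$ and the *LNGD flow* $\dot W_l=\Delta_l$, without damping, momentum or moving averages. The direction (1) is smooth on the open dense set of full-rank networks

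$$\mathcal U=\{\theta:\operatorname{rank}P_l=\min(d_0,\dots,d_l)\ \text{for all } l<L\}.$$

We call the network *square* if all widths equal $d$. In this case $\mathcal U$ consists of the networks whose hidden layers $W_1,\dots,W_{L-1}$ are invertible, and

$$\Delta_l=-B_l^\top GP_{l-1}^{-1},\qquad G=\nabla f(W)\Sigma_0^{-1}. \tag{2}$$

For the square loss we have $G=W-Y$, so the dynamics does not depend on $\Sigma_0$.

## 3 LNGD on Deep Linear Networks

We first describe the reachable set of a square network and deduce bounds on signal propagation. We then treat arbitrary widths and the discrete algorithm.

### 3.1 Conservation Laws and the Reachable Set

By Eq. (2), $\Delta_lW_l^{-1}=-B_l^\top GP_l^{-1}=W_{l+1}^\top\Delta_{l+1}$. Thus every trajectory of a square network satisfies

$$\dot W_l=W_{l+1}^\top\dot W_{l+1}W_l,\qquad 1\le l<L. \tag{3}$$

Neither the loss nor the input distribution appears in Eq. (3). It remains valid when both change during training, for example when the linear layers form a block inside a nonlinear network.

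We call a piecewise smooth path in $\mathcal U$ *admissible* if it satisfies Eq. (3). The velocity of such a path has the form (2) with $G=-\dot W_LP_{L-1}$. Admissible paths are therefore exactly the LNGD trajectories for square losses with a time-dependent target. Define

$$Q_l(\theta)=\log\det(W_l^\top W_l)-\|W_{l+1}\|_F^2+d,\qquad 1\le l<L.$$

**Theorem 1.** *(Reachable set) Two square networks in $\mathcal U$ are joined by an admissible path if and only if they have the same $Q_l$ and the same sign of $\det W_l$ for every $l<L$. In that case, if $d\ge2$, there are fixed smooth compactly supported losses whose LNGD flows start at the first network and pass arbitrarily close to the second.*

*Proof.* See Appendix A. □

The laws give $\det(W_l^\top W_l)\ge e^{Q_l-d}$ at all times. A hidden layer can lose volume only by reducing the norm of the next layer, and that norm cannot fall below zero.

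### 3.2 Signal Propagation During Training

At an orthogonal initialization all $Q_l$ vanish. Let

$$D(A)=\|A\|_F^2-d-\log\det(A^\top A).$$

This quantity is nonnegative and vanishes exactly on orthogonal matrices. Summing the laws gives

$$\sum_{l<L}D(W_l)+\|W_L\|_F^2=\|W_1\|_F^2 .$$

So the first layer controls the total distance of all hidden layers from isometry. Combined with the Cauchy–Schwarz inequality, this bounds products of layers by $e^{O(\sqrt L)}$. Using the laws one at a time gives the exact order. We allow a small error in the laws, which is needed for the discrete algorithm.

**Theorem 2.** *(Singular values of the hidden Jacobians)*

*(i) For every $d\ge1$ and $R>0$ there is a constant $C=C(d,R)$ with the following property. If a square network $\theta\in\mathcal U$ satisfies $\|W_1\|_F^2\le R$ and $\sum_l|Q_l|\le1/L$, then $\|W_L\|_F^2\le R+1$ and*

$$\|\log\sigma(W_{k:j})\|_2\le\sqrt d\,\log(k-j+1)+C,\qquad 1\le j\le k<L. \tag{4}$$

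*(ii) Let $d\ge2$, and let $v\in\mathbb R^d$ have nonincreasing entries and satisfy $\|v\|_2\le\sqrt d$. For every $L\ge3$ there is a smooth compactly supported loss whose LNGD flow, started at $W_1=\dots=W_L=I$, passes through a network with $\|W_1\|_F^2\le2d$ and*

$$\log\sigma(P_{L-1})=v\log L+O(1),$$

*where the error is bounded independently of $L$.*

*Proof.* See Appendix B. □

In particular, under the hypotheses of (i), the Fisher factors satisfy

$$e^{-2C}L^{-2\sqrt d}\lambda_{\min}(\Sigma_0)\,I\preceq\Sigma_l\preceq e^{2C}L^{2\sqrt d}\lambda_{\max}(\Sigma_0)\,I,\qquad l<L.$$

For $d\ge2$, part (ii) shows that neither exponent can be improved. Note that (i) holds even when the end-to-end matrix $W$ is singular.

### 3.3 Arbitrary Widths

For rectangular layers, the laws $Q_l$ are replaced by a differential inequality, which is still strong enough to prevent collapse.

**Theorem 3.** *(No rank collapse) Let the widths be arbitrary, and let $\theta(0)\in\mathcal U$.*

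*(i) If $f$ is bounded below, the LNGD flow exists and remains in $\mathcal U$ for all $t\ge0$.*

*(ii) If $f$ is a square loss and $d_l\ge d_0$ for all $l<L$, then*

$$h(\theta(t))\le e^{-2t}h(\theta(0)),$$

*and $\theta(t)$ converges to a global minimizer that lies in $\mathcal U$. For a square network, we also have $\|W_1(t)-W_1(0)\|_F\le\|W(0)-Y\|_F$.*

*Proof.* See Appendix C. □

The last bound shows that, for a square loss and an orthogonal initialization, Eq. (4) holds throughout training with a constant depending only on $d$ and $\|Y\|_F$.

### 3.4 Convergence Analysis

Discrete steps do not conserve $Q_l$ exactly. However, the drift in each step is controlled by the decrease of the loss, so Theorem 2 remains applicable.

**Theorem 4.** *(Convergence rate of LNGD) Consider a square network with the square loss and any target $Y$. There is a constant $c=c(d,\|Y\|_F)>0$ such that the following holds for every depth $L$, every initialization with orthogonal layers, and every step size $0<\alpha\le cL^{-1-2\sqrt d}$. The LNGD iterates remain in $\mathcal U$, they satisfy Eq. (4) with $C=C(d,\|Y\|_F)$, and the end-to-end matrix $W^{(k)}$ after $k$ steps obeys*

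$$\|W^{(k)}-Y\|_F^2\le(1-\alpha)^k\|W^{(0)}-Y\|_F^2 .$$

*Proof.* See Appendix D. □

## 4 Comparisons with Other Optimizers

We compare four flows on the sign-change problem that underlies the lower bound in [19]. Take a square network with $\Sigma_0=I$, target $Y=-I$, and all layers initialized at $I$. *Damped LNGD* replaces $\Sigma_{l-1}^\dagger$ in Eq. (1) by $(\Sigma_{l-1}+\lambda I)^{-1}$ with a constant $\lambda>0$. The undamped KFAC flow uses the two factors $\Sigma_{l-1}$ and $B_l^\top B_l$.

**Proposition 5.** *On this problem the following hold.*

*(i) Under gradient flow, $W$ is positive definite for all time.*

*(ii) The KFAC flow has no solution with invertible factors on $[0,(\log2)/L]$.*

*(iii) Under damped LNGD, $W$ is positive definite for all $t<\frac\lambda8\exp\big(\frac{\lambda L}{4(1+\lambda)}\big)$.*

*(iv) Under LNGD, $\|W(t)-Y\|_F\le2\sqrt d\,e^{-t}$. When $W$ crosses zero, $\log\sigma(P_{L-1})=-\mathbf 1\log L+O(1)$.*

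*Proof.* See Appendix E. □

Parts (i) and (ii) follow from known dynamics [5, 16, 19] and are included for comparison. Part (iii) shows that the protection comes from the singularity of the preconditioner: any fixed damping brings back an exponential dependence on depth. Part (iv) shows that the radius in Eq. (4) is attained by an ordinary least-squares problem.

## 5 Conclusion

On deep linear networks, the layer-wise Fisher information matrix keeps training away from its own singularities. For square networks, $L-1$ conservation laws determine the reachable set and, while the first layer is bounded, limit the distortion of signals to a power of the depth, with the exact exponent $\sqrt d$.

Our results do not cover nonlinear activations or momentum. With a bottleneck we prove global existence, but not convergence to a minimizer. The step size in Theorem 4 may not be optimal. For fixed square losses, we have only shown that the worst decay exponent of the smallest singular value lies between $1$ and $\sqrt d$.

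## A Proof of Theorem 1

Along an admissible path, Eq. (3) gives

$$\dot Q_l=2\operatorname{tr}(\dot W_lW_l^{-1})-2\operatorname{tr}(W_{l+1}^\top\dot W_{l+1})=0 .$$

The signs are constant by continuity. This proves necessity.

Write $\theta\sim\theta'$ if an admissible path joins the two networks. This is an equivalence relation, because admissible paths can be reversed and concatenated. Eq. (3) and the functions $Q_l$ are preserved by the maps

$$W_l\mapsto O_lW_lO_{l-1}^\top\qquad(O_l\text{ orthogonal},\ O_0=I), \tag{5}$$

and by the maps $W_1\mapsto W_1A$ with $A\in SL_d(\mathbb R)$.

Let $\mathcal M$ be a level set of the $Q_l$ and the signs. By (5), we may assume that all signs are positive. On $\mathcal M$, the matrix $W_L$ is free and $\det W_l$ is determined by $W_{l+1}$. So $\mathcal M$ is a manifold of dimension $L(d^2-1)+1$, and it contains a point $p=(w_1I,\dots,w_LI)$ with all $w_l>0$.

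**Lemma 1.** *The equivalence class of $p$ contains a neighborhood of $p$ in $\mathcal M$.*

*Proof.* We use conjugated flows, as in the orbit theorem of Sussmann [21]. On the set where all $L$ layers are invertible, define for each $N\in\mathbb R^{d\times d}$ a vector field $X_N$ by

$$\dot W_l=P_l^{-\top}NP_{l-1}^{-1}.$$

This is Eq. (2) with $G=-W^{-\top}N$. Hence the flow $\varphi_N^t$ of $X_N$ follows admissible paths. It commutes with the maps (5), and along it

$$\dot P_l=P_l\sum_{j=1}^l(P_j^\top P_j)^{-1}N,\qquad \frac{d}{dt}(W_l^\top W_l)=P_{l-1}^{-\top}(N+N^\top)P_{l-1}^{-1}. \tag{6}$$

Let $\mathcal V\subseteq T_p\mathcal M$ be the span of the velocities at $p$ of the local flows $s\mapsto\varphi_{N'}^{-t}\circ\varphi_N^s\circ\varphi_{N'}^t$. It suffices to prove that $\mathcal V=T_p\mathcal M$. Indeed, we can then compose flows whose velocities form a basis and apply the inverse function theorem.

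*Skew-symmetric directions.* Along $\varphi_I^t(p)$, the layers remain scalar matrices $w_l(t)I$. Put

$$\kappa_l=(w_1\cdots w_l)^{-2},\qquad s_l=\kappa_1+\dots+\kappa_l,\qquad \kappa_0=1,\quad s_0=0.$$

By Eq. (6), $\frac d{dt}w_l^2=2\kappa_{l-1}$. So the trajectory exists for all $t\ge0$, and $w_1(t)\to\infty$. Since $w_{l+1}^2-\log w_l^2$ is constant, every $w_l(t)$ tends to infinity. Therefore $\kappa_l/\kappa_{l-1}\to0$, and the functions $\kappa_1,\dots,\kappa_L$ are linearly independent.

Let $J$ be skew-symmetric. By Eq. (6), the value of $X_J$ at $\varphi_I^t(p)$ equals the velocity at $\epsilon=0$ of the symmetry (5) with $O_l=\exp(\epsilon s_l(t)J)$. This symmetry commutes with $\varphi_I^t$. Hence $\mathcal V$ contains its velocity at $p$, which is $(\kappa_l(t)w_l(0)J)_{l=1}^L$. By linear independence, $\mathcal V$ contains every $L$-tuple of skew-symmetric matrices.

*Symmetric directions.* From now on, $\kappa_l$ and $s_l$ denote their values at $p$. Fix $i\ne j$ and let $J=e_je_i^\top-e_ie_j^\top$. By Eq. (6), along $\varphi_J^t(p)$ we have $P_l=\kappa_l^{-1/2}\exp(ts_lJ)$.

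Identify the plane spanned by $e_ie_i^\top-e_je_j^\top$ and $e_ie_j^\top+e_je_i^\top$ with $\mathbb C$. Conjugation by $\exp(\omega J)$ acts on this plane as multiplication by $e^{2\mathrm i\omega}$. Take $N'=J$, and take $N$ in this plane. By Eq. (6), the flow $\varphi_J^t$ preserves every function $W_l^\top W_l$. So the resulting vector of $\mathcal V$ changes these functions at the rates

$$\big(2\kappa_{l-1}e^{2\mathrm is_{l-1}t}N\big)_{l=1}^L .$$

The frequencies $s_0<\dots<s_{L-1}$ are distinct, so these tuples span $\mathbb C^L$ as $t$ and $N$ vary. As $i$ and $j$ vary, the planes span all traceless symmetric matrices.

At $p$, the variation of $W_l^\top W_l$ is $w_l(\delta W_l+\delta W_l^\top)$. The two steps together therefore show that $\mathcal V$ contains every $L$-tuple of traceless matrices. It also contains $X_I(p)$, whose components are not traceless. Thus $\dim\mathcal V=L(d^2-1)+1$. □

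*Proof of sufficiency.* Consider the set of $A\in SL_d(\mathbb R)$ such that $(w_1A,w_2I,\dots,w_LI)\sim p$. It is a subgroup, because right multiplication of $W_1$ preserves $\sim$. By Lemma 1 it contains a neighborhood of $I$. Since $SL_d(\mathbb R)$ is connected, it is the whole group.

We now use induction on the depth. For one layer there is no constraint. Let $\theta\in\mathcal M$. By the induction hypothesis, an admissible path of depth $L-1$ joins $(W_2,\dots,W_L)$ to $(w_2I,\dots,w_LI)$. Along this path, Eq. (3) for $l=1$ is a linear equation in $W_1$, so it has an invertible solution on the whole interval. The lifted path ends at a point $(w_1A,w_2I,\dots,w_LI)$. Conservation of $Q_1$ and of the sign gives $\det A=1$. Hence $\theta\sim p$.

*Realization by a fixed loss.* Reparametrize an admissible path so that it is smooth on $[0,1]$, and let $\gamma(t)$ be its end-to-end matrix. By Eq. (2), $\dot\gamma=-MG$, where $M=\sum_{l=1}^LB_lB_l^\top\succeq I$. So the path solves

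$$\dot W_l=B_l^\top M^{-1}\dot\gamma\,P_{l-1}^{-1}. \tag{7}$$

Since $d^2\ge3$, we can approximate $\gamma$ in $C^1$ by a smooth embedded arc $\tilde\gamma$ with the same starting point. The solution of Eq. (7) driven by $\tilde\gamma$ stays close to the original path, and its end-to-end matrix is $\tilde\gamma$.

Any smooth vector field along a compact embedded arc is the restriction of the gradient of a smooth compactly supported function. To construct one, integrate the tangential component along the arc, extend affinely in the normal directions of a tubular neighborhood, and cut off. Choose $f$ in this way with $\nabla f(\tilde\gamma)=-M^{-1}\dot{\tilde\gamma}\,\Sigma_0$. The perturbed path is then the LNGD flow of $f$. □

## B Proof of Theorem 2

### B.1 The Upper Bound

In this subsection, $C$ denotes constants depending only on $d$ and $R$. Let $n=k-j+1$ and $x_l=\|W_l\|_F^2-d$. For $l<L$, put

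$$z_l=2\log\sigma(W_l),\qquad D_l=D(W_l)=\sum_i(e^{z_{l,i}}-1-z_{l,i}).$$

By the definitions,

$$\langle\mathbf 1,z_l\rangle=x_l-D_l,\qquad x_{l+1}=x_l-D_l-Q_l .$$

Summing the second identity gives $\sum_{l<L}D_l+\|W_L\|_F^2\le R+1$. This proves the bound on $W_L$. It also confines every $z_l$ to a fixed compact set, on which

$$\|z_l\|_2^2\le CD_l,\qquad \big|D_l-\tfrac12\|z_l\|_2^2\big|\le CD_l^{3/2}. \tag{8}$$

Let $y_l=x_1-\sum_{m<l}D_m$, so that $|y_l-x_l|\le1/L\le1/n$. The intervals $\mathcal I_l=[y_{l+1},y_l]$ have lengths $D_l$ and disjoint interiors. They lie in $[-X,X]$, where $X=R+d+1$. Moreover,

$$|y-\langle\mathbf 1,z_l\rangle|\le D_l+1/n\qquad\text{for } y\in\mathcal I_l. \tag{9}$$

Fix a unit vector $u$ and let $b=\langle u,\mathbf 1\rangle$, so that $|b|\le\sqrt d$. The eigenvalues of $u\mathbf 1^\top+\mathbf 1u^\top$ lie in $[b-\sqrt d,\,b+\sqrt d]$. Therefore, for every $z\in\mathbb R^d$,

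$$\Big|\langle u,z\rangle\langle\mathbf 1,z\rangle-\frac b2\|z\|_2^2\Big|\le\frac{\sqrt d}2\|z\|_2^2 .$$

Combining this with Eqs. (8) and (9), we obtain for $y\in\mathcal I_l$

$$|\langle u,z_l\rangle y-bD_l|\le\sqrt d\,D_l+CD_l^{3/2}+C\sqrt{D_l}/n. \tag{10}$$

Define the nonnegative functions

$$q(y)=\Big(\frac by+\frac{\sqrt d}{|y|}\Big)\mathbb I\{|y|\ge1/n\},\qquad \chi(y)=\min\Big\{1,\frac1{n|y|}\Big\}.$$

We claim that, if $D_l>0$ and $y\in\mathcal I_l\setminus\{0\}$, then

$$\frac{\langle u,z_l\rangle}{D_l}\le q(y)+\frac C{\sqrt{|y|}}+\frac{C\chi(y)}{\sqrt{D_l}}. \tag{11}$$

By Eq. (8), the left side is at most $C/\sqrt{D_l}$. This proves the claim when $|y|<1/n$ or $|y|<D_l$. In the remaining case, divide Eq. (10) by $D_l|y|$ and use $\sqrt{D_l}\le\sqrt{|y|}$.

Now integrate Eq. (11) over $\mathcal I_l$ and sum over $j\le l\le k$. Layers with $D_l=0$ have $z_l=0$ and can be omitted. The first term contributes at most $\int_{-X}^Xq=2\sqrt d\log(nX)$, and the second at most $C$. For the third, two applications of the Cauchy–Schwarz inequality give

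$$\sum_l\frac1{\sqrt{D_l}}\int_{\mathcal I_l}\chi\le\sum_l\Big(\int_{\mathcal I_l}\chi^2\Big)^{1/2}\le\Big(n\int_{\mathbb R}\chi^2\Big)^{1/2}=2 .$$

Hence, for every unit vector $u$,

$$\sum_{l=j}^k\langle u,z_l\rangle\le2\sqrt d\log n+C. \tag{12}$$

Horn's inequality [22] states that $\prod_{i\le r}\sigma_i(AA')\le\prod_{i\le r}\sigma_i(A)\sigma_i(A')$ for all $r$, with equality for $r=d$. Thus $z=\log\sigma(W_{k:j})$ is majorized by $\frac12\sum_{l=j}^kz_l$. If $z\ne0$, take $u=z/\|z\|_2$. Its entries are nonincreasing, so summation by parts gives $\|z\|_2\le\frac12\sum_l\langle u,z_l\rangle$. Eq. (12) now yields Eq. (4). □

### B.2 Sharpness

**Lemma 2.** *If $t_k>0$, $t_k\to0$ and $t_{k+1}=t_k-\frac12t_k^2+O(t_k^3)$, then $\sum_{k\le n}t_k=2\log n+O(1)$.*

*Proof.* We have $1/t_{k+1}=1/t_k+\frac12+O(t_k)$. This gives first $t_k\sim2/k$, and then $1/t_k=k/2+O(\log k)$. So $t_k-2/k$ is summable. □

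By Theorem 1, it suffices to construct positive diagonal layers with all $Q_l=0$, with $\|W_1\|_F^2<2d$, and with the required product.

The set $\mathcal K=\{\xi:\langle\mathbf 1,\xi\rangle=\|\xi\|_2^2\}$ is the sphere with center $\mathbf 1/2$ and radius $\sqrt d/2$. Since $d\ge2$ and $\|v\|_2\le\sqrt d$, we can write $v=\xi-\zeta$ with $\xi,\zeta\in\mathcal K$. For nonzero $\xi\in\mathcal K$, define

$$V_\xi(t)=\operatorname{diag}(e^{t\xi_i/2}),\qquad \phi_\xi(t)=\frac{\sum_i(e^{t\xi_i}-1)}{\langle\mathbf 1,\xi\rangle}=t+\frac{t^2}2+O(t^3).$$

For $\xi=0$, let $V_0(t)=I$ and $\phi_0(t)=e^t-1$. In both cases, consecutive layers $W_l=V_\xi(t)$ and $W_{l+1}=V_\xi(t')$ satisfy $Q_l=0$ whenever $t=\phi_\xi(t')$.

Fix small $t_1,r_1>0$ independently of $L$, and set

$$t_{k+1}=\phi_\xi^{-1}(t_k),\qquad r_{k+1}=-\phi_\zeta(-r_k),$$

using the local inverse at zero. Both sequences are positive and decrease to zero, and both satisfy the hypotheses of Lemma 2. With $m=\lceil L/2\rceil$, let

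$$W_l=V_\xi(t_l)\quad(l<m),\qquad W_l=V_\zeta(-r_{L+1-l})\quad(l>m).$$

Then $\|W_1\|_F^2<2d$, and $Q_l=0$ for all $l\notin\{m-1,m\}$. The two remaining laws require

$$\|W_m\|_F^2=d+a,\qquad \log\det(W_m^\top W_m)=-a',$$

where $a=t_{m-1}\langle\mathbf 1,\xi\rangle$ and $a'=r_{L+1-m}\langle\mathbf 1,\zeta\rangle$ are nonnegative and bounded. Both are satisfied by $W_m^2=e^{-a'/d}\operatorname{diag}(e^s,e^{-s},1,\dots,1)$ for a suitable bounded $s\ge0$.

By Lemma 2, the logarithms of the diagonal entries of $P_{L-1}$ form the vector

$$\frac\xi2\sum_{k=1}^{m-1}t_k-\frac\zeta2\sum_{k=2}^{L-m}r_k+O(1)=v\log L+O(1).$$

Sorting the entries preserves this estimate. □

## C Proof of Theorem 3

Replacing $W_1$ by $W_1\Sigma_0^{1/2}$ and $f$ by $f(\cdot\,\Sigma_0^{-1/2})$ transforms the flow into the LNGD flow with $\Sigma_0=I$. We assume this normalization. Let $G=\nabla f(W)$, and let $\Pi_l=P_l^\dagger P_l$ be the orthogonal projection onto the row space of $P_l$. Then

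$$\dot W_l=-B_l^\top GP_{l-1}^\dagger,\qquad -\dot h=g^2:=\sum_{l=1}^L\|B_l^\top G\Pi_{l-1}\|_F^2,\qquad \|\dot W_l\|_F\le g\,\|P_{l-1}^\dagger\|_2. \tag{13}$$

**Lemma 3.** *Let $\theta(t)$ solve the flow in $\mathcal U$ on $[0,T)$, where $T\le\infty$. If $\int_0^Tg\,dt<\infty$, then $\theta(t)$ converges to a point of $\mathcal U$ as $t\to T$.*

*Proof.* For $l<L$, let

$$M_l=\sum_{j=1}^lW_{l:j+1}W_{l:j+1}^\top\succeq I.$$

This matrix depends only on $W_2,\dots,W_l$. Since $B_j=B_lW_{l:j+1}$, the product rule gives

$$\dot P_l=-\sum_{j=1}^lW_{l:j+1}W_{l:j+1}^\top B_l^\top G\,\Pi_{j-1}.$$

The row spaces of the matrices $P_j$ decrease with $j$, so $\Pi_{j-1}P_l^\dagger=P_l^\dagger$ for $j\le l$. We obtain the following substitute for Eq. (3):

$$\dot P_lP_l^\dagger=M_lW_{l+1}^\top\dot W_{l+1}. \tag{14}$$

Let $v_l$ be the logarithm of the product of the nonzero eigenvalues of $\Sigma_l$. The rank is constant in $\mathcal U$, so $\dot v_l=\operatorname{tr}(\Sigma_l^\dagger\dot\Sigma_l)=2\operatorname{tr}(\dot P_lP_l^\dagger)$. Let $q_l=\operatorname{tr}(W_{l+1}M_lW_{l+1}^\top)$, which is at least $\|W_{l+1}\|_F^2$. By Eq. (14),

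$$|\dot q_l-\dot v_l|=|\operatorname{tr}(W_{l+1}\dot M_lW_{l+1}^\top)|\le\|\dot M_l\|_2\,q_l. \tag{15}$$

We show by induction that each layer traces a path of finite length. For $W_1$ this follows from Eq. (13). Suppose that it holds for $W_1,\dots,W_l$, where $l<L$. Then $P_l$ is bounded, $v_l$ is bounded above, and $\int_0^T\|\dot M_l\|_2\,dt<\infty$. Integrating Eq. (15) gives

$$q_l(t)\le C+\int_0^t\|\dot M_l\|_2\,q_l\,dt'$$

with $C$ independent of $t$. By Grönwall's inequality, $q_l$ is bounded. Eq. (15) then shows that $v_l$ is also bounded below.

The nonzero singular values of $P_l$ are bounded above and their product is bounded away from zero. Hence $\|P_l^\dagger\|_2$ is bounded, and Eq. (13) shows that $W_{l+1}$ has finite length. This completes the induction. All layers converge, and the bounds on $\|P_l^\dagger\|_2$ place the limit in $\mathcal U$. □

*Proof of (i).* Suppose that the maximal existence time $T$ in $\mathcal U$ is finite. By Eq. (13) and the Cauchy–Schwarz inequality,

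$$\int_0^Tg\,dt\le\sqrt{T\,(h(\theta(0))-\inf f)}<\infty.$$

By Lemma 3, the solution extends beyond $T$, which is a contradiction.

*Proof of (ii).* Here $\Pi_{L-1}=I$, so the term $l=L$ in Eq. (13) gives $g^2\ge\|G\|_F^2=2h$. This proves the rate. While $h>0$, we also have

$$\frac d{dt}\sqrt{2h}=-\frac{g^2}{\sqrt{2h}}\le-g,$$

and the flow is stationary when $h=0$. Thus $\int_0^\infty g\,dt\le\sqrt{2h(\theta(0))}$, and Lemma 3 gives convergence in $\mathcal U$.

For a square network, the flow does not depend on $\Sigma_0$, so we may take $\Sigma_0=I$ without changing variables. The bound on $W_1$ then follows from $\|\dot W_1\|_F\le g$. □

## D Proof of Theorem 4

Write

$$E=W-Y,\qquad e=\|E\|_F,\qquad U_l=B_l^\top E,\qquad g^2=\sum_{l=1}^L\|U_l\|_F^2\ge e^2 .$$

Then $\Delta_l=-U_lP_{l-1}^{-1}$. Let $\rho=\sqrt d+\|Y\|_F$ and $R=(\sqrt d+2\rho)^2$. Call an iterate *good* if it lies in $\mathcal U$ and satisfies

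$$e\le\rho,\qquad \|W_1\|_F^2\le R,\qquad \sum_l|Q_l|\le1/L .$$

The initial iterate is good. By Theorem 2(i), every good iterate satisfies $\|P_{l-1}^{-1}\|_2\le\Lambda$ and $\|B_l\|_2\le\Lambda$ for $1\le l\le L$, where $\Lambda=C(d,R)L^{\sqrt d}$. In particular, $g\le\sqrt L\,\Lambda\rho$. Put $\delta=\alpha L\Lambda^2$, and choose $c$ so that $\delta\le1/(5\rho^2)$. Note that $\rho\ge1$.

Consider one step from a good iterate, and mark the new quantities with a superscript $+$.

*Invertibility.* For $l<L$, let $Z_l=-P_l^{-1}U_l$ and $T_l=(I+\alpha Z_l)\cdots(I+\alpha Z_1)$, with $T_0=I$. Since $W_l^+P_{l-1}=P_l(I+\alpha Z_l)$, we have $P_l^+=P_lT_l$. Moreover,

$$\alpha\sum_{l<L}\|Z_l\|_F\le\alpha\Lambda\sqrt L\,g\le\delta\rho\le\tfrac15 .$$

So $\|T_l-I\|_2\le\exp(1/5)-1<\frac14$, and the new iterate lies in $\mathcal U$.

*Descent.* Telescoping gives

$$W^+-W=\sum_{l=1}^LB_l(W_l^+-W_l)P_{l-1}^+=-\alpha\sum_{l=1}^LB_lU_lT_{l-1}.$$

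It follows that

$$\langle E,W^+-W\rangle=-\alpha\sum_l\langle U_l,U_lT_{l-1}\rangle\le-\tfrac34\alpha g^2,\qquad \|W^+-W\|_F^2\le\tfrac{25}{16}\delta\alpha g^2 .$$

Therefore

$$(e^+)^2\le e^2-\alpha g^2\le(1-\alpha)e^2. \tag{16}$$

*The first layer.* If $e=0$, the iterate does not move. Otherwise, Eq. (16) gives $e-e^+\ge\alpha g^2/(2e)\ge\alpha g/2$. In both cases,

$$\|W_1^+-W_1\|_F\le\alpha g\le2(e-e^+). \tag{17}$$

*Drift of the laws.* We have $\det W_l^+=\det W_l\det(I+\alpha Z_l)$ and $\operatorname{tr}(W_{l+1}^\top\Delta_{l+1})=\operatorname{tr}Z_l$. Hence

$$Q_l^+-Q_l=2\big[\log\det(I+\alpha Z_l)-\alpha\operatorname{tr}Z_l\big]-\alpha^2\|\Delta_{l+1}\|_F^2 .$$

The power series of the logarithm gives $|\log\det(I+A)-\operatorname{tr}A|\le\|A\|_F^2$ whenever $\|A\|_F\le\frac12$. Together with Eq. (16), this yields

$$\sum_l|Q_l^+-Q_l|\le3\alpha^2\Lambda^2g^2\le\frac{3\delta}L\big(e^2-(e^+)^2\big). \tag{18}$$

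Suppose that iterates $0,\dots,k$ are good. Summing Eqs. (17) and (18) over these steps shows that iterate $k+1$ satisfies $\|W_1\|_F\le\sqrt d+2\rho$ and $\sum_l|Q_l|\le3\delta\rho^2/L\le1/L$. By Eq. (16), it also satisfies $e\le\rho$. So all iterates are good, and Eq. (16) proves the rate. □

## E Proof of Proposition 5

In all four cases, the layers remain scalar matrices $w_lI$. Let $w=w_1\cdots w_L$.

(i) The scalars $w_l$ remain equal and solve $\dot w_1=-w_1^{L-1}(w_1^L+1)$. Zero is an equilibrium, so $w_1$ stays positive.

(ii) While the factors are invertible, $\dot W_l=-B_l^{-1}(W-Y)P_{l-1}^{-1}$. Hence $\dot W=-L(W-Y)$, and $w(t)=2e^{-Lt}-1$. At $t=(\log2)/L$ we would have $B_1P_1=0$, so one of the factors would be singular.

(iii) While all $w_l$ are positive, they decrease and satisfy

$$\frac d{dt}w_l^2=-\frac{2w(w+1)}{(w_1\cdots w_{l-1})^2+\lambda}.$$

With $\tau(t)=\int_0^t2w(w+1)\,dt'$, this gives

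$$1-\frac\tau\lambda\le w_l^2\le1-\frac\tau{1+\lambda}.$$

So no layer vanishes before $\tau$ reaches $\lambda$. While $\lambda/2\le\tau<\lambda$, we have

$$\dot\tau\le4w\le4\exp\Big(-\frac{\lambda L}{4(1+\lambda)}\Big).$$

Crossing this range therefore takes at least the stated time.

(iv) The rate follows from Theorem 3. The hidden layers never vanish, so $w_L=0$ when $w$ crosses zero. At that time, put $r_k=1-w_{L+1-k}^2$. The laws $Q_l=0$ read $\log w_l^2=w_{l+1}^2-1$. Hence $r_1=1$ and $r_{k+1}=1-e^{-r_k}$. By Lemma 2,

$$\log(w_1\cdots w_{L-1})=-\frac12\sum_{k=1}^{L-1}r_k=-\log L+O(1).\qquad\square$$
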